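# Correlated-Output Differential Privacy from Arbitrary Additive Noise, with a Matching Converse for Fair Binary Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Private outputs that nearly cancel in aggregate tend to reveal one another. Chiang, David, Gama and Lebeda introduced correlated-output differential privacy to bound this leakage, and asked for general mechanisms comparable to the Laplace, Gaussian and exponential mechanisms. We give a characterization for the case in which each client receives a fair sign $x_i$ attached to a vector $v_i\in\mathbb R^d$.

Let $Z$ be any symmetric, integrable noise that hides a shift by each $v_i$ with $(\varepsilon,\delta)$-privacy, where $\varepsilon,\delta\le 1/32$. We show that the signs can be drawn with $(36\varepsilon,256\delta)$-correlated-output privacy so that $\sum_i x_iv_i$ is dominated by $64Z$ in convex order. This includes $\delta=0$, and the constants depend neither on the number of clients $n$ nor on $d$. Conversely, private signs with bounded expected imbalance for all $n$ yield such a noise. In every norm, the optimal imbalance therefore equals the optimal error of additive noise, up to universal constants in the error and the privacy parameters. This construction is not efficient and protects outputs only.

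For arbitrary finite output distributions with dyadic probabilities, and noise whose privacy scales with the size of the shift, we lose an extra factor $O(1+\varepsilon L)$. Here $L=\ln(1/\delta)$, or $L=\ln(4n)$ if $\delta=0$. That mechanism also protects inputs, with parameters that grow with the number of outcomes. Finally, for fair signs, Euclidean sensitivity and $\delta\le1/n$, we protect inputs and outputs at the Gaussian noise level in time $O(nd^2)$.

**2012 ACM Subject Classification** Theory of computation → Theory of database privacy and security

**Keywords and phrases** Differential Privacy, Correlated Outputs, Vector Balancing, Convex Order, Dark Pools

## 1 Introduction

In standard differential privacy, a curator answers one query, and the usual way to protect the answer is to add noise. The situation changes when the curator returns a private output to each of $n$ clients. If the outputs are trades or shares of a resource, they should add up to a known total. A coalition of $n-1$ clients can then compute the remaining output by subtraction. Chiang et al. [5] formalized protection against this attack as *correlated-output differential privacy*. They called its combination with input privacy *round-differential-privacy*.

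Their dark pool mechanism decides each trade by independent randomized response, and a liquidity provider absorbs the resulting mismatch. Independent outputs reveal nothing about one another, but their mismatch is typically of order $\sqrt n$ and can reach $n$. Chiang et al. close by asking for general techniques that would play the role of the Laplace, Gaussian and exponential mechanisms in this setting. The difficulty is that noise cannot be added to an output that must remain "filled" or "not filled". All of the uncertainty has to come from the joint distribution of the outputs.

In this work, we show that for fair binary outputs the new notion costs the same as additive noise, up to universal constants. Client $i$ has a vector $v_i$, such as a basket of $d$ assets, and receives a fair sign $x_i$. Every private noise distribution can be converted into a private distribution of signs whose imbalance $\sum_i x_iv_i$ is at most a constant multiple of the noise, under all convex costs at once (Theorem 4). Conversely, the imbalance of private signs converges, along suitable inputs, to a private noise (Theorem 8). Upper and lower bounds for additive noise thus both transfer.

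As an example, take baskets of Euclidean norm at most 1, and let $\varepsilon\le1$ and $0<\delta\le\varepsilon^2/4$. The imbalance in every asset can be kept below $O(\ln(1/\delta)/\varepsilon)$ with certainty, whatever the numbers of clients and assets. This much is already necessary for one asset (Corollary 10).

The main idea is to couple four copies of a posterior distribution. Draw independent signs, add noise to their signed sum, and condition on the result. The posterior is private, and its sum is concentrated, but around a random point that may be far from zero. The alternating half-sum $(y^1-y^2+y^3-y^4)/2$ of four posterior samples cancels this point. It is a vector of signs exactly when the four samples have odd parity in every coordinate. We prove that a maximum-entropy coupling achieves this, apart from an $O(\delta)$ chance per coordinate, while remaining private (Lemma 6).

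We then consider general output distributions and input privacy (§4). Here we obtain the same domination up to a factor $O(1+\varepsilon L)$, under the assumptions listed in the abstract. We also give an efficient signing algorithm for the Gaussian case.

### 1.1 Related Work

**Private allocation.** Joint differential privacy [15] protects a client's input from the outputs of the others. It has been applied to convex programs [13] and call auctions [7]. It does not protect a client's output, since a fixed allocation is jointly private. He, Sandomirskiy and Tamuz [12] study signals that are exactly independent of one another. We know of no earlier general mechanism or characterization for the notion of [5].

**Vector balancing.** Without privacy, our problem is vector balancing [2]. Guo, Fang and Lu [10] proved the Komlós conjecture from densities that change little under shifts, building on [19]. Karingula and Lovett [14] simplified the proof, and we use their lemma when $\delta>0$. Ercan [9] obtained signings that are dominated in convex order and have large entropy. Guo, Spielman and Zhang [11] gave a subgaussian signing by an Ising model. To our knowledge, none of these works bounds how well one sign can be predicted from all the others. Large entropy does not suffice: uniform signs of even parity have $n-1$ bits of entropy, yet each sign is determined by the rest.

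**Coupled copies.** Liu, Sah and Sawhney [17] obtain partial signings from a walk that preserves a Gaussian. Aden-Ali [1] couples three such walks, step by step, so that their steps add up to a sign. We borrow the idea of coupling several copies so that their combination is a sign. Our coupling treats all clients at once, and the analysis of its privacy is the new ingredient. Its product form is the classical form of an entropy projection [6].

**Private rounding.** Dupré la Tour [8] obtains input-private signings and roundings from repeated private partial colorings. Section 4 also iterates partial colorings, formed as differences of two colorings as in [3]. Its reduction to signs follows the bit-by-bit rounding of [18] and the dyadic pairing of [9]. The Gaussian algorithm is a variant of Klein's randomized rounding [16], whose error has been analyzed for quantization [20]. Our contribution there is the privacy analysis.

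## 2 Preliminaries

**Indistinguishability.** We write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$. The same inequalities then hold for expectations of $[0,1]$-valued functions. The relation is preserved by post-processing and by mixtures, and its parameters add under adaptive composition. A chain of $m$ such relations gives $\approx_{m\varepsilon,\,me^{m\varepsilon}\delta}$. It also implies a total variation distance $d_{\rm TV}(P,Q)\le\varepsilon+\delta$.

**Convex order.** We write $X\preceq Y$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for every convex $\varphi:\mathbb R^d\to\mathbb R$. This bounds every norm in expectation, and it confines $X$ to any closed convex set that contains $Y$ almost surely. By Jensen's inequality, for $c_j>0$ and under any dependence,

$$X_j\preceq c_jZ\ \text{ for all }j\quad\Longrightarrow\quad \sum_jX_j\preceq\Big(\sum_jc_j\Big)Z. \tag{1}$$

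If $\mathbb EZ=0$, then $cZ\preceq c'Z$ for $0\le c\le c'$. For symmetric laws it suffices to test even convex $\varphi$ with $\varphi(0)=0$. We call such functions *costs*. They are nonnegative.

**Noise.** Throughout, $V\subseteq\mathbb R^d$ satisfies $0\in V=-V$.

▶ **Definition 1 (Noise).** *An $(\varepsilon,\delta)$-noise for $V$ is a symmetric, integrable random vector $Z$ with $Z+v\approx_{\varepsilon,\delta}Z$ for all $v\in V$. It is* scalable *if it is a $(t\varepsilon,t\delta)$-noise for $tV$ for every $t\in(0,1]$.*

Symmetry costs nothing, since multiplying $Z$ by an independent fair sign preserves its privacy and its norms. The Laplace, Gaussian and $K$-norm noises, calibrated as in the proof of Corollary 10, are scalable.

We use one result from discrepancy theory.

▶ **Lemma 2 ([14, Lemma 1.4]).** *Let $P$ be a finitely supported law on $\mathbb R^d$ with mean $\mu$, and suppose $d_{\rm TV}(P,P+6v_i)\le1/3$ for $i=1,\dots,n$. Then there are signs $x_i$ such that $\mu+\sum_ix_iv_i$ lies in the convex hull of the support of $P$.*

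## 3 Correlated-output privacy for fair binary outputs

We first fix the model (§3.1). We then convert noise into signs (§3.2) and signs into noise (§3.3), and derive concrete bounds (§3.4). Longer proofs are in Appendix A.

### 3.1 The trusted curator

Each client $i$ submits an input and privately receives an output $Y_i$. We write $Y_{-h}$ for the outputs of all clients other than $h$. This is the view of the largest coalition, and smaller coalitions see a function of it.

▶ **Definition 3 ([5]).** *A mechanism is $(\varepsilon,\delta)$-correlated-output-DP if, for all inputs, every client $h$ and every set $E$ with $0<\Pr[Y_h\in E]<1$,*

$$\mathrm{Law}(Y_{-h}\mid Y_h\in E)\approx_{\varepsilon,\delta}\mathrm{Law}(Y_{-h}\mid Y_h\notin E).$$

*It is $(\varepsilon,\delta)$-input-DP if replacing the input of $h$ by a dummy changes the law of $Y_{-h}$ to an $(\varepsilon,\delta)$-indistinguishable one. A mechanism with both properties is round-DP.*

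In this section the input of client $i$ is a vector $v_i\in V$. Its output is a sign $x_i\in\{\pm1\}$, which must be *fair*, meaning $\mathbb Ex_i=0$. The *imbalance* is $\sum_ix_iv_i$.

### 3.2 From noise to signs

▶ **Theorem 4.** *Let $\varepsilon,\delta\in[0,1/32]$, and let $Z$ be an $(\varepsilon,\delta)$-noise for $V$. For every $n$ and all $v_1,\dots,v_n\in V$, there is a $(36\varepsilon,256\delta)$-correlated-output-DP law of fair signs with*

$$\sum_ix_iv_i\preceq64Z.$$

*If $\delta=0$, then $\sum_i x_iv_i\preceq4Z$.*

The mechanism is given in Figure 1.

> 1. Draw $y$ uniformly from $\{\pm1\}^n$ and set $s=\frac12\sum_iy_iv_i+Z$. Let $\pi_s$ be the conditional law of $y$ given $s$.
> 2. Draw $y^1,y^2,y^3,y^4$ from the coupling of Lemma 6 for $\pi_s$, with $\alpha=\tanh(\varepsilon/2)$. Set $u=(y^1-y^2+y^3-y^4)/2$.
> 3. Set $x_i=u_i$ if $u_i\ne0$. Sign the remaining clients with fresh randomness, using a law from Lemma 7 that is fixed in advance for each set of clients.
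> 4. Multiply $x$ by an independent fair sign.
>
> **Figure 1** The parity mechanism.

The analysis measures privacy through conditional bias. For a random variable $X\in[-1,1]$, an observation $G$ and $\alpha\ge0$, define

$$\Delta_\alpha(X\mid G)=\mathbb E\big(|\mathbb E[X\mid G]|-\alpha\big)_+=\sup_{|g|\le1}\mathbb E\big[Xg(G)-\alpha|g(G)|\big]. \tag{2}$$

The second form shows that $\Delta_\alpha$ is convex in the joint law of $(X,G)$ and does not increase under randomized processing of $G$. On finite alphabets it is continuous in the joint law.

▶ **Lemma 5.** *Let $X$ be a fair sign, let $P_\pm$ be the law of $G$ given $X=\pm1$, and let $\alpha=\tanh(\varepsilon/2)$. If $P_+\approx_{\varepsilon,\delta}P_-$, then $\Delta_\alpha(X\mid G)\le\delta$. Conversely, $P_+\approx_{\varepsilon,\delta'}P_-$ holds with $\delta'=2\Delta_\alpha(X\mid G)/(1-\alpha)$.*

**Proof.** Let $p_\pm$ be densities of $P_\pm$. Then $G$ has density $(p_++p_-)/2$, and $\mathbb E[X\mid G]=(p_+-p_-)/(p_++p_-)$. Since $(1+\alpha)/(1-\alpha)=e^\varepsilon$,

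$$\Delta_\alpha(X\mid G)=\frac{1-\alpha}2\Big(\int(p_+-e^\varepsilon p_-)_++\int(p_--e^\varepsilon p_+)_+\Big).$$

The relation $P_+\approx_{\varepsilon,\delta}P_-$ holds exactly when both integrals are at most $\delta$. ◀

The next lemma is the core of the construction. It concerns an arbitrary law on the cube.

▶ **Lemma 6 (Parity coupling).** *Let $\alpha\in[0,1/64]$, let $y$ have law $\pi$ on $\{\pm1\}^n$, and put $D_h(\pi)=\Delta_\alpha(y_h\mid y_{-h})$. There is a coupling of $y^1,y^2,y^3,y^4$, each with law $\pi$, such that $u=(y^1-y^2+y^3-y^4)/2$ lies in $\{-1,0,1\}^n$ and, for every $h$,*

$$\Pr[u_h=0]\le16D_h(\pi),\qquad \Delta_{32\alpha}(u_h\mid u_{-h})\le32D_h(\pi).$$

The reason for using four copies is that any three of four uniform signs with odd parity are independent. In the maximum-entropy coupling, the copies therefore influence each other's conditional biases only at third order, and this influence cannot sustain itself.

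The few clients with $u_i=0$ are signed without any privacy guarantee. The following consequence of Lemma 2 does this. The passage to convex order by separation and compactness is as in [9].

▶ **Lemma 7.** *Let $Z$ be symmetric and integrable, with $d_{\rm TV}(Z+v_i,Z)\le1/10$ for all $i$. Then there is a law of signs, invariant under $x\mapsto-x$, with $\sum_ix_iv_i\preceq60Z$.*

**Liquidity providers.** A provider who settles the imbalance may belong to the coalition. Showing it $\sum_ix_iv_i+2Z'$, for a fresh copy $Z'$ of the noise, costs a further $(\varepsilon,\delta)$ by composition. The term $2Z'$ plays the role of the frozen funds in [5].

### 3.3 From signs to noise

▶ **Theorem 8.** *Suppose that every finite list from $V$ is assigned an $(\varepsilon,\delta)$-correlated-output-DP law of fair signs, and that the imbalances have uniformly bounded expected norm. Then some sequence of these imbalances converges in law to a vector $S$ such that, for an independent fair sign $\xi$, the vector $\xi S/2$ is a $(2\varepsilon,(1+e^\varepsilon)\delta)$-noise for $V$.*

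Fix a norm. Let $\mathsf N(\varepsilon,\delta)$ be the infimum of $\mathbb E\|Z\|$ over $(\varepsilon,\delta)$-noises for $V$. Let $\mathsf I(\varepsilon,\delta)$ be the supremum, over all finite lists from $V$, of the least expected norm of the imbalance among $(\varepsilon,\delta)$-correlated-output-DP laws of fair signs.

▶ **Corollary 9.** *For every $V$, every norm and all $\varepsilon,\delta\in[0,1]$,*

$$2\,\mathsf N(2\varepsilon,4\delta)\ \le\ \mathsf I(\varepsilon,\delta)\ \le\ 64\,\mathsf N(\varepsilon/36,\delta/256).$$

**Proof.** The upper bound is Theorem 4. If $\mathsf I(\varepsilon,\delta)$ is finite, apply Theorem 8 to optimal laws. The lower bound follows because expected norms are lower semicontinuous under convergence in law. ◀

### 3.4 The standard mechanisms

▶ **Corollary 10.** *Let $\varepsilon\in(0,1]$. For all $n$ and $d$ there are fair signs with the following guarantees.*

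1. ***Laplace.*** *If $\|v_i\|_1\le1$, they are $(\varepsilon,0)$-correlated-output-DP, and the imbalance is dominated in convex order by independent Laplace variables of scale $144/\varepsilon$.*
2. ***Exponential ($K$-norm [4]).*** *If $\|v_i\|\le1$ in any norm, they are $(\varepsilon,0)$-correlated-output-DP, and $\mathbb E\|\sum_ix_iv_i\|\le144d/\varepsilon$.*
3. ***Gaussian.*** *If $\|v_i\|_2\le1$ and $0<\delta\le1/2$, they are $(\varepsilon,\delta)$-correlated-output-DP, and the imbalance is dominated by $N(0,\sigma^2I)$ with $\sigma=O(\sqrt{\ln(1/\delta)}/\varepsilon)$.*
4. ***Bounded liquidity.*** *If $\|v_i\|_2\le1$ and $0<\delta\le\varepsilon^2/4$, they are $(\varepsilon,\delta)$-correlated-output-DP, and $\|\sum_ix_iv_i\|_\infty=O(\ln(1/\delta)/\varepsilon)$ always. No bound of smaller order holds for all $n$, even when $d=1$.*

## 4 Round-differential-privacy for arbitrary lotteries

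We now let the input of client $i$ be a *lottery* $\pi_i$, that is, a finitely supported law on $\mathbb R^d$. An example is a basket that is filled with a given probability. The output must satisfy $Y_i\sim\pi_i$, and the imbalance is $\sum_i(Y_i-\mathbb EY_i)$. The dummy input is the point mass at zero. We take the lotteries as given and do not address how a market computes them.

Put $L=\ln(1/\delta)$ if $\delta>0$, and $L=\ln(4n)$ if $\delta=0$.

▶ **Theorem 11.** *Let $\varepsilon,\delta\in[0,1/32]$, and let $Z$ be a scalable $(\varepsilon,\delta)$-noise for $V$. Consider lotteries whose probabilities are multiples of $2^{-B}$, for a public $B$, and in which the difference of any two outcomes lies in $V$. There is an $(O(\varepsilon),O(\delta))$-correlated-output-DP mechanism with $Y_i\sim\pi_i$ and*

$$\sum_i(Y_i-\mathbb EY_i)\preceq O(1+\varepsilon L)\,Z.$$

*On lotteries with at most $m$ outcomes, where $m\varepsilon\le1$, it is also $(O(m\varepsilon),O(m\delta))$-input-DP. All implied constants are universal.*

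Theorem 11 follows from Lemmas 13 and 14 below.

### 4.1 Signs that hide their vectors

▶ **Definition 12 (Hiding signer).** *A* signer *assigns a law of fair signs to each list $v$ of vectors. Let $v^{(h)}$ be the list with $v_h$ replaced by zero. The signer is $(\varepsilon,\delta)$-hiding if, for all $v$, $h$ and $\xi\in\{\pm1\}$,*

$$\mathrm{Law}_v(x_{-h}\mid x_h=\xi)\approx_{\varepsilon,\delta}\mathrm{Law}_{v^{(h)}}(x_{-h}).$$

A hiding signer is round-DP. Averaging over $\xi$ gives input privacy, and chaining the two values of $\xi$ gives correlated-output privacy.

▶ **Lemma 13.** *Let $\varepsilon,\delta\in[0,1/32]$, and let $Z$ be any $(\varepsilon,\delta)$-noise for $V$. The signer of Figure 2 is $(200\varepsilon,324\delta)$-hiding on lists from $V$, and its imbalance is dominated by $(64+80\varepsilon\lceil2L\rceil)Z$.*

> Set $K=\lceil2L\rceil$ and $m_k=\min\{k^2,\lfloor1/(20\varepsilon)\rfloor\}$, with $m_k=k^2$ if $\varepsilon=0$. Initially all clients are active. For $k=1,\dots,K$, with active set $A$:
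>
> 1. Draw $y$ uniformly from $\{0,1\}^A$ and set $s=\sum_{i\in A}y_iv_i+Z/m_k$, with fresh noise.
> 2. Draw $y'$ afresh from the conditional law of $y$ given $s$.
> 3. Each client with $y_i\ne y_i'$ receives $x_i=y_i-y_i'$ and becomes inactive.
>
> If $\delta=0$, the remaining clients receive independent fair signs. If $\delta>0$, those with $v_i=0$ receive independent fair signs, and the others are signed by Lemma 7.
>
> **Figure 2** The resampling signer.

A client reaches level $k$ with probability roughly $2^{1-k}$. Later levels can therefore use less noise.

### 4.2 From signs to lotteries

Write each lottery as $2^B$ equally likely tickets, with equal outcomes adjacent. Place the tickets at the leaves of a binary tree and run a knockout tournament in stages $j=B,\dots,1$. In stage $j$ each client has $2^{j-1}$ matches. A match between outcomes $a$ and $a'$ submits the vector $a-a'$, and $a$ wins if the match receives the sign $+1$. All matches of a stage, across all clients, go to one call of a signer. The client's output is its final winner.

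▶ **Lemma 14.** *Suppose that stage $j$ uses an $(\varepsilon_j,\delta_j)$-hiding signer and has imbalance $W_j$. Put $\bar\varepsilon=\sum_j\varepsilon_j$ and $\bar\delta=\sum_j\delta_j$. Then $Y_i\sim\pi_i$, and the total imbalance is $\sum_j2^{-j}W_j$. The tournament is $(4\bar\varepsilon,4e^{4\bar\varepsilon}\bar\delta)$-correlated-output-DP. On lotteries with at most $m$ outcomes, it is $(m\bar\varepsilon,me^{m\bar\varepsilon}\bar\delta)$-input-DP.*

**Proof of Theorem 11.** In stage $j$, divide the submitted vectors by $j^2$. Apply Lemma 13 to $Z$ as an $(\varepsilon/j^2,\delta/j^2)$-noise for $V/j^2$. There are $n2^{j-1}$ matches, so the logarithmic parameter of that stage is at most $L+2j$. Hence $W_j\preceq O(1+\varepsilon L)j^2Z$. The series $\sum_jj^{-2}$ and $\sum_jj^22^{-j}$ converge, so Lemma 14 and (1) give the result. ◀

### 4.3 An efficient Gaussian signer

For $\sigma\ge1$, define

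$$B_t=\sigma^2I+\sum_{j>t}v_jv_j^\top,\qquad M_t=B_t^{-1}\sum_{j\le t}x_jv_j,\qquad b_t=-\langle v_t,M_{t-1}\rangle.$$

For $t=1,\dots,n$, draw $x_t\in\{\pm1\}$ with mean $\bar b_t$, where $\bar b_t$ is $b_t$ clipped to $[-1/2,1/2]$.

▶ **Theorem 15.** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\sigma^2=128\varepsilon^{-2}\ln(12/\delta)+16\ln(8n/\delta)$. On vectors with $\|v_i\|_2\le1$, this signer is $(\varepsilon,\delta)$-hiding and uses $O(nd^2)$ arithmetic operations. Outside an event of probability $\delta$, its imbalance equals a vector $X$ with*

$$\mathbb Ee^{\langle\theta,X\rangle}\le e^{(\sigma^2+1)\|\theta\|_2^2/2}\qquad\text{for all }\theta\in\mathbb R^d.$$

For $\delta\le1/n$ this gives $\sigma=O(\sqrt{\ln(1/\delta)}/\varepsilon)$, the noise level of the Gaussian mechanism.

## 5 Future work

For fair binary outputs, we have shown that correlated-output privacy and additive noise have the same cost up to universal constants. We do not know whether the factor $1+\varepsilon L$ can be removed for general lotteries, or for general noise when inputs must also be protected. It is also open whether the parity coupling can be sampled in polynomial time for Laplace noise. An efficient sampler would be the first step towards running it with secure multi-party computation.

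## A Proofs

We first prove Lemmas 6 and 7 and combine them into Theorem 4. We then prove the converse and Corollary 10. The results of Section 4 come last.

### A.1 Proofs for Section 3

**Proof. (Lemma 6)** For a pattern $\omega\in\{\pm1\}^4$, let $\ell(\omega)=(\omega_1-\omega_2+\omega_3-\omega_4)/2$. Let $\mathcal O$ be the eight patterns with $\omega_1\omega_2\omega_3\omega_4=-1$. On these, $\ell=\pm1$. Let $\mathcal Z$ be the six patterns with $\ell=0$. These have product $+1$ and include both constant patterns. Fix $\eta\in(0,1)$, and give weight $\kappa=1$ to patterns in $\mathcal O$ and $\kappa=\eta$ to patterns in $\mathcal Z$.

*Step 1: the coupling.* Let $\pi_\eta$ be the mixture of $\pi$, with weight $1-\eta$, and the uniform law, with weight $\eta$. By convexity, $D_h(\pi_\eta)\le D_h(\pi)$. View a quadruple $\mathbf y=(y^1,\dots,y^4)$ as $n$ patterns, and put $\kappa(\mathbf y)=\prod_i\kappa(y^1_i,\dots,y^4_i)$. Among the laws $J$ on $(\mathcal O\cup\mathcal Z)^n$ whose four marginals equal $\pi_\eta$, choose one that maximizes

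$$\sum_{\mathbf y}J(\mathbf y)\ln\frac{\kappa(\mathbf y)}{J(\mathbf y)}.$$

There is a feasible law with full support. To obtain it, take four identical copies drawn from $\pi$ with probability $1-\eta$, and otherwise a uniform element of $(\mathcal O\cup\mathcal Z)^n$. The latter has uniform marginals, because $\mathcal O\cup\mathcal Z$ is closed under negation.

Entropy has infinite slope at zero, so the maximizer also has full support. Lagrange multipliers then give positive functions $a_j$ with

$$J(\mathbf y)=\kappa(\mathbf y)\prod_{j=1}^4a_j(y^j).$$

*Step 2: one coordinate.* Fix $h$, and write $D=D_h(\pi)$ and $\mathcal F=(y^1_{-h},\dots,y^4_{-h})$. As a function of $y^j_h$, the factor $a_j(y^j)$ is proportional to $1+\beta_jy_h^j$, where $\beta_j\in(-1,1)$ depends **only on $y^j_{-h}$**. Given $\mathcal F$, the pattern $\omega=(y^1_h,\dots,y^4_h)$ therefore has the law

$$Q(\omega)\propto\kappa(\omega)p(\omega)\quad\text{on }\mathcal O\cup\mathcal Z,\qquad p(\omega)=\prod_j\frac{1+\beta_j\omega_j}2.$$

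Put $r_j=|\beta_j|$ and $U=\max_jr_j$. Call $j$ *large* if $r_j>8\alpha$, and define

$$\Gamma(\omega)=\sum_{j\text{ large}}\big(\operatorname{sign}(\beta_j)\,\omega_j-\alpha\big),\qquad T=\tfrac12U\cdot\mathbf 1\{U>8\alpha\}.$$

The $j$-th term of $\Gamma$ is a test of the form (2) for $y^j$, whose law is $\pi_\eta$. Hence

$$\mathbb E_J\Gamma\le4D. \tag{3}$$

We will show that $\mathbb E_Q\Gamma\ge T-33\eta$ for every value of $\mathcal F$.

*Step 3: odd patterns.* Let $Q^{\mathcal O}$ be $Q$ conditioned on $\mathcal O$. The indicator of $\mathcal O$ is $(1-\prod_j\omega_j)/2$, so the mean of $\omega_j$ under $Q^{\mathcal O}$ is

$$\mu_j=\frac{\beta_j-\prod_{l\ne j}\beta_l}{1-\prod_l\beta_l}.$$

Put $w_j=\prod_{l\ne j}r_l$. Then $|\mu_j|\le r_j+w_j\le2U$. Since $(r-z)/(1-rz)$ decreases in $z$, for $\beta_j\neq0$ we also have

$$\operatorname{sign}(\beta_j)\,\mu_j\ge\frac{r_j-w_j}{1-r_jw_j}. \tag{4}$$

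We claim that $\mathbb E_{Q^{\mathcal O}}\Gamma\ge T$. If no index is large, both sides vanish.

Suppose that all four indices are large, and say $r_1=U$. Let $e_k$ be the elementary symmetric polynomials in $r_1,\dots,r_4$. The right sides of (4) sum to $(e_1-e_3)/(1-e_4)$. The expression $e_1-e_3-r_1(1-e_4)$ is affine in each of $r_2,r_3,r_4$. At a point of $\{0,1\}^3$ with zero, one, two or three ones, its value is respectively

$$0,\qquad1,\qquad2-r_1,\qquad(1-r_1)(2-r_1).$$

It is therefore nonnegative on $[0,1]^3$. Thus $\mathbb E_{Q^{\mathcal O}}\Gamma\ge U-4\alpha\ge U/2$.

Suppose instead that some but not all indices are large. Each large $j$ has $w_j\le8\alpha U^2<r_j$. By (4), it contributes at least $r_j-8\alpha U^2-\alpha$.

- If $U\le1/2$, each contribution is at least $r_j-3\alpha\ge r_j/2$. The total is at least $U/2$.
- If $U>1/2$, a maximal index contributes at least $U-9\alpha$. There are at most two other large indices, and each contributes at least $-\alpha$. The total is at least $U-11\alpha\ge U/2$.

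This proves the claim.

*Step 4: zero patterns.* Let $\omega^*$ be the pattern with $\omega_j^*=+1$ exactly when $\beta_j\ge0$. Then $\Gamma(\omega^*)$ is $1-\alpha$ times the number of large indices, so $\Gamma(\omega^*)\ge T$.

Any $\omega\in\mathcal Z$ other than $\omega^*$ disagrees with $\omega^*$ in some position. Flipping that position gives a pattern in $\mathcal O$ whose $p$-value is no smaller. Hence $Q(\omega)\le\eta$, and these patterns have total mass at most $6\eta$. Since $\Gamma\ge-5$ and $T\le1/2$, we obtain $\mathbb E_Q\Gamma\ge T-33\eta$. With (3), this gives

$$\mathbb E_J\big[U\cdot\mathbf 1\{U>8\alpha\}\big]\le8D+66\eta. \tag{5}$$

*Step 5: conclusion.* If $U\le1/2$, then $p(\mathcal O)=(1-\prod_j\beta_j)/2>1/3$, so $Q(\mathcal Z)\le3\eta$. By (5),

$$\Pr[u_h=0]\le\Pr[U>1/2]+3\eta\le16D+135\eta.$$

Next, $\ell$ vanishes on $\mathcal Z$, so $|\mathbb E[u_h\mid\mathcal F]|\le\frac12\sum_j|\mu_j|\le4U$. As $u_{-h}$ is a function of $\mathcal F$,

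$$\Delta_{32\alpha}(u_h\mid u_{-h})\le\mathbb E(4U-32\alpha)_+\le32D+264\eta.$$

The law $J$ does not depend on $h$. Any limit point of $J$ as $\eta\to0$ has marginals $\pi$ and satisfies the lemma. ◀

**Proof. (Lemma 7)** Fix a cost $\varphi$ with $\tau=\mathbb E\varphi(Z)<\infty$. Let $C$ be the intersection of $\{\varphi\le10\tau\}$ with a closed ball around the origin. By Markov's inequality, a large enough ball gives $\Pr[Z\in C]\ge8/9$. The set $C$ is compact, convex and symmetric. The law of $Z$ conditioned on $C$ is within total variation distance $1/10+2/9<1/3$ of each of its shifts by $v_i$.

To apply Lemma 2 we discretize. Add independent uniform noise from $[-\eta,\eta]^d$. This does not increase the shift distances, and it makes them continuous in the shift. Choose rational $v_i'$ within $\eta$ of $v_i$ whose shift distances are still below $1/3$. Round to a grid $N^{-1}\mathbb Z^d$ that contains every $v_i'$ and has $1/N\le\eta$. Rounding commutes with these shifts, so it does not increase their distances.

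The resulting law is symmetric and finitely supported in $C+[-2\eta,2\eta]^d$. Apply Lemma 2 to the vectors $v_i'/6$ and let $\eta\to0$. This gives signs with $\frac16\sum_ix_iv_i\in C$. By convexity, $\varphi(\frac1{60}\sum_ix_iv_i)\le\tau$. The uniform law on $\{x,-x\}$ thus satisfies the required inequality for $\varphi$.

A convex combination of costs is a cost. By the minimax theorem, one symmetric law of signs satisfies the inequality for any given finite set of costs. These laws lie in a compact simplex, so one of them satisfies it for all costs. ◀

**Proof. (Theorem 4)** We have $\alpha=\tanh(\varepsilon/2)\le\varepsilon/2\le1/64$. Given $y_{-h}$, flipping $y_h$ shifts $s$ by $v_h$. Lemma 5 therefore gives

$$\mathbb E\,D_h(\pi_s)=\Delta_\alpha(y_h\mid y_{-h},s)\le\delta.$$

The pairs of a law $\pi$ and a coupling satisfying Lemma 6 form a compact set, so the coupling can be chosen as a Borel function of $\pi_s$. Averaging over $s$ and using convexity,

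$$\Pr[u_h=0]\le16\delta,\qquad\Delta_{32\alpha}(u_h\mid u_{-h})\le32\delta.$$

*Imbalance.* Each pair $(y^j,s)$ has the law of $(y,s)$. Hence $Z^j=s-\frac12\sum_iy_i^jv_i$ has the law of $Z$. The value $s$ cancels in the alternating sum, so by (1),

$$\sum_iu_iv_i=-Z^1+Z^2-Z^3+Z^4\preceq4Z.$$

If $\delta=0$, no client remains for step 3. Otherwise Lemma 7 applies, because $\varepsilon+\delta\le1/10$. The contribution of step 3 is dominated by $60Z$ given the set of remaining clients, and hence unconditionally. By (1), the total is dominated by $64Z$. Step 4 preserves these bounds, since $Z$ is symmetric.

*Privacy.* Consider $x$ before step 4. Let $\tilde x_{-h}$ be the result of running step 3 on $u_{-h}$ alone. This is a randomized function of $u_{-h}$, and we may couple it so that $\tilde x_{-h}=x_{-h}$ whenever $u_h\ne0$. For any test $|g|\le1$,

$$\mathbb E\big[x_hg(x_{-h})-32\alpha|g(x_{-h})|\big]\le\mathbb E\big[u_hg(\tilde x_{-h})-32\alpha|g(\tilde x_{-h})|\big]+2\Pr[u_h=0]\le64\delta.$$

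So $\Delta_{32\alpha}(x_h\mid x_{-h})\le64\delta$. By convexity this still holds after step 4, which also makes every sign fair. Since $32\alpha\le16\varepsilon\le1/2$, Lemma 5 gives correlated-output privacy with parameters $2\operatorname{artanh}(32\alpha)\le36\varepsilon$ and $256\delta$. ◀

**Proof. (Theorem 8)** Take a dense sequence in $V$. The $N$-th list consists of $N$ copies of each of the first $N$ terms. Let $S_N$ be its imbalance. The $S_N$ are tight, so along a subsequence they converge in law to an integrable $S$.

Fix a term $v$ of the sequence, and let $F_N$ be the fraction of its copies that receive $+1$. Along a further subsequence, $(S_N,F_N)$ converges in law to $(S,F)$. For a copy $i$ of $v$ and a uniformly continuous $g$ with values in $[0,1]$, privacy and fairness give

$$\mathbb E\big[\mathbf 1\{x_i=1\}\,g(S_N,F_N)\big]\le e^\varepsilon\,\mathbb E\big[\mathbf 1\{x_i=-1\}\,g(S_N+2v,F_N+\tfrac1N)\big]+\frac\delta2.$$

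Average over the copies and pass to the limit. Doing the same with the two signs exchanged, we obtain

$$\mathbb E[Fg(S,F)]\le e^\varepsilon\,\mathbb E[(1-F)g(S+2v,F)]+\delta/2, \tag{6}$$

$$\mathbb E[(1-F)g(S,F)]\le e^\varepsilon\,\mathbb E[Fg(S-2v,F)]+\delta/2. \tag{7}$$

By approximation, both hold for all Borel $g$ with values in $[0,1]$.

Put $R=(1-F-e^\varepsilon F)_+$. Taking $g=\mathbf 1\{R>0\}$ in (7) gives $\mathbb ER\le\delta/2$. We also have the pointwise bounds

$$1\le(1+e^\varepsilon)F+R,\qquad(1+e^\varepsilon)(1-F)\le e^\varepsilon+R.$$

For a Borel set $E$, apply the first bound, then (6), then the second bound:

$$\begin{aligned}\Pr[S\in E]&\le(1+e^\varepsilon)\,\mathbb E[F\,\mathbf 1_E(S)]+\delta/2\\&\le e^\varepsilon(1+e^\varepsilon)\,\mathbb E[(1-F)\mathbf 1_E(S+2v)]+(2+e^\varepsilon)\delta/2\\&\le e^{2\varepsilon}\Pr[S+2v\in E]+(1+e^\varepsilon)\delta.\end{aligned}$$

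Using continuous test functions, this inequality extends to every $v\in V$. Since $V=-V$, the reverse inequality holds as well, and both hold for $-S$. Hence $\xi S/2$ is the required noise. ◀

For Corollary 10 we need a criterion for scalable noise.

▶ **Lemma 16.** *Let $0<\varepsilon\le1/2$ and $q\ge\max\{1,\ln(1/\delta)\}$. Let $Z$ be symmetric and integrable, with a continuously differentiable density $f$. If $\mathbb E|\langle v,\nabla\ln f(Z)\rangle|^q\le(\varepsilon/e)^q$ for all $v\in V$, then $Z$ is a scalable $(\varepsilon,\delta)$-noise for $V$.*

**Proof.** Let $F(t)=\Pr[Z+tv\in E]$. The inequality $|z|\le\varepsilon+\varepsilon|z/\varepsilon|^q$ gives $|F'|\le\varepsilon F+\varepsilon e^{-q}$. So $F+e^{-q}$ changes by a factor of at most $e^{t\varepsilon}$ over an interval of length $t\le1$. Finally, $(e^{t\varepsilon}-1)e^{-q}\le t\delta$. ◀

**Proof. (Corollary 10)** Put $\varepsilon'=\varepsilon/36$ and $\delta'=\delta/256$. In each case we apply Theorem 4 to an $(\varepsilon',0)$- or $(\varepsilon',\delta')$-noise.

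For items 1 and 2, use the density proportional to $e^{-\varepsilon'\|z\|}$. It is a scalable $(\varepsilon',0)$-noise for the unit ball, and its expected norm is $d/\varepsilon'$.

For items 3 and 4, let $q$ be the least even integer with $q\ge\ln(1/\delta')$. Lemma 16 applies to the Gaussian of standard deviation $e\sqrt q/\varepsilon'$, which proves item 3.

For item 4 we use a higher power of the cosine density from [10, 19]. Let $Z$ have independent coordinates with density proportional to $\cos^{2q}(\pi z/(2R))$ on $[-R,R]$. Then

$$\langle v,\nabla\ln f(Z)\rangle=-\frac{\pi q}R\sum_kv_kT_k,\qquad T_k=\tan\frac{\pi Z_k}{2R}.$$

Each $T_k$ has density proportional to $(1+t^2)^{-q-1}$. It is therefore distributed as $G_k/\sqrt{H_k}$, with $G_k$ standard Gaussian and $H_k$ an independent $\chi^2_{2q+1}$ variable. Conditioning on the $H_k$ and using Jensen's inequality, for $\|v\|_2\le1$ we get

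$$\mathbb E\Big|\sum_kv_kT_k\Big|^q\le\mathbb E|G_1|^q\cdot\mathbb EH_1^{-q/2}=\prod_{r=1}^{q/2}\frac{2r-1}{2q+1-2r}\le1.$$

So Lemma 16 applies with $R=e\pi q/\varepsilon'$, and the imbalance lies in $[-64R,64R]^d$.

For the lower bound, let $V=\{0,\pm1\}$, and suppose that the imbalance is always at most $R_0$ in absolute value. A single client forces $R_0\ge1$. Theorem 8 gives a $(2\varepsilon,4\delta)$-noise supported in $[-R_0/2,R_0/2]$. Its shift by $m=\lfloor R_0\rfloor+1$ has disjoint support, so chaining gives

$$1\le4\delta me^{2\varepsilon m}\le\frac{2\delta}\varepsilon e^{4\varepsilon m}\le\sqrt\delta\,e^{4\varepsilon m}.$$

Hence $R_0\ge m/2\ge\ln(1/\delta)/(16\varepsilon)$. ◀

### A.2 Proofs for Section 4

**Proof. (Lemma 13)** At each level, $y$ and $y'$ are exchangeable. Exchanging them negates the assigned signs and keeps the next active set. The last step is also symmetric, so all signs are fair.

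*One level.* Fix $h$, and compare the real run on $v$ with the reference run on $v^{(h)}$. Put $\varepsilon_k=m_k\varepsilon\le1/20$ and $\delta_k=m_ke^{\varepsilon_k}\delta\le1.06k^2\delta$. Fix the active set at level $k$. By chaining, the densities $J$ and $J^0$ of $(y,s)$ in the two runs are $(\varepsilon_k,\delta_k)$-indistinguishable. Let $q$ and $q^0$ be their marginals on $s$. The density of $(y,y',s)$ in the real run is $J(y,s)J(y',s)/q(s)$, and similarly in the reference run. Define

$$G=\min\{J,e^{\varepsilon_k}J^0\},\qquad q^*=\max\{q,e^{-\varepsilon_k}q^0\},\qquad H=\frac{G(y,s)G(y',s)}{q^*(s)}.$$

Then $H$ is at most the real density, and at most $e^{3\varepsilon_k}$ times the reference density. By Cauchy–Schwarz, its mass is at least

$$\frac{(\int G)^2}{\int q^*}\ge\frac{(1-\delta_k)^2}{1+\delta_k}\ge1-3\delta_k.$$

The same argument applies with the runs exchanged. So the two laws of $(y,y')$ are $(3\varepsilon_k,3\delta_k)$-indistinguishable. Put $\gamma_k=e^{3\varepsilon_k}-1\le\min\{1/5,\,4k^2\varepsilon\}$.

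*All levels.* Start both runs at level $k$ from the same active set $A\ni h$. Let $P$ and $P^0$ be the laws of the final signs on $A$. We show by backward induction that, for every event $E$,

$$|P(E)-P^0(E)|\le a_kP^0(E)+b_k,\qquad a_k=\gamma_k+\tfrac35a_{k+1},\qquad b_k=3\delta_k+\tfrac35b_{k+1}.$$

The base case holds with $a_{K+1}=0$, and with $b_{K+1}=1$ if $\delta>0$ and $b_{K+1}=0$ if $\delta=0$.

Let $g$ and $g^0$ be the conditional probabilities of $E$ given $(y,y')$ at level $k$. If $y_h\ne y_h'$, then $h$ leaves and $g=g^0$. Otherwise $|g-g^0|\le a_{k+1}g^0+b_{k+1}$ by induction. In the reference run, client $h$ has no effect on the others. The event $y_h=y_h'$ then has probability $1/2$ and is independent of the final signs. Therefore

$$|\mathbb E^0g-P^0(E)|\le\tfrac12\big(a_{k+1}P^0(E)+b_{k+1}\big).$$

The one-level bound gives $|P(E)-\mathbb E^0g|\le\gamma_k\mathbb E^0g+3\delta_k$. As $(1+\gamma_k)/2\le3/5$, these two inequalities complete the induction.

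Since $\sum_kk^2(3/5)^{k-1}=25$ and $(3/5)^K\le e^{-L}$, we have $a_1\le\min\{1/2,100\varepsilon\}$ and $b_1\le81\delta$. Hence $P\approx_{200\varepsilon,162\delta}P^0$ for the full runs. The sign $x_h$ is fair in both, and it is independent of $x_{-h}$ under $P^0$. Conditioning on it gives the hiding property.

*Imbalance.* Given the active set, $(y',s)$ has the law of $(y,s)$. The contribution of level $k$ is thus the difference of two vectors, each distributed as $Z/m_k$. Since $1/m_k\le k^{-2}+40\varepsilon$, by (1) the levels together are dominated by $(4+80\varepsilon K)Z$. If $\delta>0$, the last step adds at most $60Z$.

Now let $\delta=0$, and fix a set $T$ of active clients. Zeroing their vectors one at a time shows that they all survive level $k$ with probability at most $(e^{3\varepsilon_k}/2)^{|T|}\le(3/5)^{|T|}$. So a fixed set $T$ survives all levels with probability at most $(4n)^{-|T|}$. For a cost $\varphi$ and any signed sum $w$ of the vectors in $T$,

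$$\varphi(w)\le\mathbb E\varphi(w+Z)\le e^{\varepsilon|T|}\,\mathbb E\varphi(Z).$$

The expected cost of the last step is therefore at most

$$\sum_{T\ne\emptyset}\Big(\frac{e^\varepsilon}{4n}\Big)^{|T|}\mathbb E\varphi(Z)\le\mathbb E\varphi(Z).$$

The last step is thus dominated by $Z$, and (1) completes the proof. ◀

**Proof. (Lemma 14)** Each sign is fair given the earlier stages, so each ticket wins with probability $2^{-B}$. In stage $j$, the average of a client's remaining tickets changes by $2^{-j}\sum x(a-a')$, summed over its matches. Adding over clients and stages gives the formula for the imbalance.

Fix a ticket $t$ of client $h$, and consider the path from its leaf to the root. The path contains one match per stage. The vector of any match off the path depends only on earlier signs off the path. Let $R_t$ be the law of the off-path signs when every match on the path submits zero.

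Condition on arbitrary values of the signs on the path. Each of these signs is fair given the earlier stages, so conditioning on it does not change the law of those stages. The off-path signs are therefore generated, stage by stage, from the conditional laws in Definition 12. By adaptive composition, their law is $(\bar\varepsilon,\bar\delta)$-indistinguishable from $R_t$. Averaging over the path signs shows the same for their unconditional law.

The outputs $Y_{-h}$ are a function of the off-path signs, and the event that $t$ wins fixes the path signs. So $\mathrm{Law}(Y_{-h}\mid t\text{ wins})$ is two such steps from $\mathrm{Law}(Y_{-h})$, and four steps from $\mathrm{Law}(Y_{-h}\mid t'\text{ wins})$. Chaining and taking mixtures over tickets gives correlated-output privacy.

For input privacy, note that a match can submit a nonzero vector only if its subtree contains two different outcomes. All such matches lie on the paths of the last tickets of the first $m-1$ blocks of equal outcomes. Zero these paths one at a time. The argument above applies at each step, and the last hybrid is the run in which $h$ submits the dummy. ◀

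**Proof. (Theorem 15)** The rule is symmetric under negating all signs, so the signs are fair. Rank-one updates of $B_t^{-1}$ give the running time.

*Imbalance.* From $B_{t-1}=B_t+v_tv_t^\top$ we get $M_t=M_{t-1}+B_t^{-1}v_t(x_t-b_t)$. Define the martingale

$$N_t=\sum_{j\le t}B_j^{-1}v_j(x_j-\bar b_j).$$

By the Sherman–Morrison formula,

$$\sum_jB_j^{-1}v_jv_j^\top B_j^{-1}=\sum_j(1+v_j^\top B_j^{-1}v_j)(B_j^{-1}-B_{j-1}^{-1})\le(1+\sigma^{-2})\sigma^{-2}I$$

in the positive semidefinite order. Hoeffding's lemma shows that $X=\sigma^2N_n$ satisfies the stated exponential bound. It also gives, for $\|w\|_2\le1$,

$$\Pr\big[\max_t|\langle w,N_t\rangle|>\lambda\big]\le2e^{-\lambda^2\sigma^2/4}. \tag{8}$$

Except with probability $2ne^{-\sigma^2/16}\le\delta/4$, we thus have $|\langle v_i,N_t\rangle|\le1/2$ for all $i$ and $t$. On this event, induction shows that no clipping occurs and that $M_t=N_t$. The imbalance is then $\sigma^2M_n=X$.

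*Privacy.* Mark quantities of the run on $v^{(h)}$ with a superscript $0$, and evaluate both runs on the same sign sequence. Put

$$c_t=\begin{cases}-\langle v_h,M_{t-1}\rangle&\text{if }t\le h,\\x_h&\text{if }t>h,\end{cases}\qquad\psi_t=v_t^\top(B^0_{t-1})^{-1}v_h.$$

In both cases, $M_{t-1}=M^0_{t-1}+c_t(B^0_{t-1})^{-1}v_h$. Hence $b_t-b_t^0=-c_t\psi_t$ for $t\ne h$, while $b_h-b_h^0=c_h$. Sherman–Morrison also gives

$$\sum_{t\ne h}\psi_t^2\le\sum_tv_h^\top\big((B^0_t)^{-1}-(B^0_{t-1})^{-1}\big)v_h\le\sigma^{-2}.$$

For $t\le h$ we have

$$|c_t|=\frac{|\langle v_h,M^0_{t-1}\rangle|}{1+v_h^\top(B^0_{t-1})^{-1}v_h}\le|\langle v_h,M^0_{t-1}\rangle|.$$

Apply (8) with $w=v_h$ and $\lambda=\varepsilon/4$ in each run. Under either law, $\max_{t\le h}|c_t|\le\varepsilon/4$ except with probability $\delta/4+\delta/6$.

Now sample from either law, and consider its log-likelihood ratio against the other. This ratio is a sum over $t$. The $t$-th term has absolute value at most $2|b_t-b_t^0|$. Its conditional mean is a Kullback–Leibler divergence, which is at most $2(b_t-b_t^0)^2$.

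Keep the terms with $t\ne h$ and $|c_t|\le1$. The latter condition is decided before step $t$. The conditional means of these terms sum to at most $2/\sigma^2\le\varepsilon/4$. By the Azuma–Hoeffding inequality, their centered sum exceeds $\varepsilon/4$ with probability at most $e^{-\varepsilon^2\sigma^2/128}\le\delta/12$. When $\max_{t\le h}|c_t|\le\varepsilon/4$, the only omitted term is $t=h$, and it is at most $\varepsilon/2$.

The log-likelihood ratio thus exceeds $\varepsilon$ with probability at most $\delta/2$, so the two laws are $(\varepsilon,\delta/2)$-indistinguishable. The sign $x_h$ is fair in both runs and independent of $x_{-h}$ in the reference run. Conditioning on it shows that the signer is $(\varepsilon,\delta)$-hiding. ◀
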